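# Weighted variation spaces, hyperbolic domains, and uniform approximation by shallow ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeVore, Nowak, Parhi and Siegel enlarged the ReLU variation space by giving small weights to atoms near the boundary of the domain. They showed that the $L_2$ approximation rate survives, and conjectured analogous results in every $L_p$. We study how far the weights can be lowered when $p=\infty$. Up to a constant, no weight can be smaller than the supremum of the atom. We prove that, in dimension three, this extreme weight retains the classical rate $1/n$ on a convex body if and only if the Hilbert metric of the body is Gromov hyperbolic. On every other convex body the error is at least $c\sqrt{\log n}/n$, even for networks with unrestricted parameters. Thus the rate holds on the ball, but fails on the cube and on some smooth strictly convex bodies. In dimension two the classical rate always fails. From dimension four on, it holds on both hyperbolic bodies and polytopes. We prove all results for ReLU$^k$, where the critical dimension is $2k+1$.

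**Keywords:** Neural networks, variation spaces, lower bounds, Hilbert metric.

## 1. Introduction

A basic problem in neural network approximation is to find large model classes with a prescribed approximation rate. For shallow ReLU networks on a domain $\Omega\subset\mathbb R^d$, the standard example is the variation space, whose rate is $n^{-1/2-3/(2d)}$. DeVore, Nowak, Parhi and Siegel [8] observed that this space overcharges atoms supported near $\partial\Omega$. They discounted these atoms by a weight and proved that the $L_2$ rate is unchanged on the ball. They expected the smallest such weight to depend on the domain. Their second open problem concerns the corresponding weights in $L_p$, $1\le p\le\infty$.

We treat the uniform norm. The constant weight gives the classical rate in this norm [19], so the question is how small the weight can be. There is an obvious barrier: the weight of an atom must dominate its supremum, or else the model class is unbounded. We ask whether this barrier can be reached.

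In dimension three we give a complete answer for convex bodies. The barrier can be reached exactly when the caps of $\Omega$ satisfy an engulfing condition, which is equivalent to Gromov hyperbolicity of the Hilbert metric. When the condition fails, we prove a lower bound that exceeds the classical rate by a factor $\sqrt{\log n}$. In that case there is no smallest weight with the classical rate, and some admissible weights lose the rate. The loss is never a power of $n$, so this distinction between domains cannot be seen from approximation exponents.

Section 2 sets up the problem and reviews earlier work, and §3 states the results. The lower bounds are proved in §4. In §5 we collect estimates for Gaussian sums, which give the upper bounds in §6 and §7. Two proofs are deferred to the Appendix.

## 2. Weighted variation classes in the uniform norm

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a compact convex set with nonempty interior $\Omega^\circ$, and $k\ge1$ is an integer. Unless stated otherwise, constants may depend on $d$, $k$, $\Omega$ and the exponents under discussion. The atoms are
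$$\phi(x;\xi,t)=(\xi\cdot x-t)_+^k,\qquad \xi\in S^{d-1},\ t\in\mathbb R .$$
Let $\Sigma_n$ be the set of all linear combinations of $n$ atoms, with $\Sigma_0=\{0\}$. For $U\subset C(\Omega)$, put
$$E_n(U):=\sup_{f\in U}\inf_{S\in\Sigma_n}\|f-S\|_{C(\Omega)} .$$

The dictionary $\mathcal D$ consists of the atoms that are not identically zero on $\Omega$ and whose hyperplane meets $\Omega$. A *weight* is any positive function $w$ on $\mathcal D$. The weighted variation ball $U_w$ is the closure in $C(\Omega)$ of the finite sums $\sum a_j\phi_j$ with $\phi_j\in\mathcal D$ and $\sum w(\phi_j)|a_j|\le1$. We call $w$ *rate preserving* if
$$E_n(U_w)\le C(n+1)^{-\alpha},\quad n\ge0,\qquad\text{where}\quad \alpha:=\frac12+\frac{2k+1}{2d}.$$

Define the distance to a supporting hyperplane, and the corresponding caps, by
$$M_\xi(x):=\max_{y\in\Omega}\xi\cdot y-\xi\cdot x,\qquad \Gamma(\xi,s):=\{x\in\Omega:M_\xi(x)\le s\}.$$
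We call $s$ the height of the cap. The height of an atom is $h=\max_\Omega(\xi\cdot x-t)$. The weight studied here is
$$w_*(\phi):=\|\phi\|_{C(\Omega)}=h^k .$$
We write $U_*:=U_{w_*}$. This is the closed symmetric convex hull of the *normalized atoms* $\psi=(1-M_\xi/h)_+^k$.

Transcribing the definition in [8] to the uniform norm, we call a continuous weight *admissible* if $w_*/w\to0$ uniformly as $h\to0$. The next lemma explains the role of $w_*$.

**Lemma 2.1.** *The following are equivalent:*

*(i) $w_*$ is rate preserving;*

*(ii) every admissible weight is rate preserving;*

*(iii) there is a rate preserving weight that is smallest up to constant factors.*

**Proof.** Admissible weights satisfy $w\ge cw_*$. So do rate preserving weights, by the case $n=0$. Hence (i) implies (ii) and (iii).

Suppose (i) fails. Choose finite sums $f_j$ of $w_*$-cost at most one with $\sup_n(n+1)^\alpha E_n(\{f_j\})\ge j^2$. Let $\kappa(h)$ be positive and continuous, and tend to infinity as $h\to0$ so slowly that $\kappa(h)h^k\to 0$ and $\kappa\le j$ at the heights used in $f_j$. Then $w=\kappa(h)w_*$ is admissible and $f_j/j\in U_w$. So (ii) fails.

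Next, if $w$ is rate preserving, then $w/w_*$ is unbounded. Choose distinct atoms with $w(\phi_j)\ge4^jw_*(\phi_j)$, and lower their weights to $2^jw_*(\phi_j)$. The new weight $w'$ satisfies $E_{2n}(U_{w'})\le E_n(U_w)+2^{-n}$ and $\inf w'/w=0$. So (iii) fails. $\square$

We recall what is known. For $w\equiv1$, the rate $n^{-\alpha}$ was proved in $L_2$ by Siegel and Xu [20]. It was proved in the uniform norm by Siegel [19], building on Matoušek [16]. It is optimal up to logarithms; see [19]. The weighted $L_2$ theorem of [8] was extended to ReLU$^k$ in [14].

The closest work is that of Yang and Shi [22]. For $k=1$ and $2\le q<\infty$, they determine the optimal $L_q$ exponents for a scale of weights on several families of convex bodies. For the extreme weight $\|\phi\|_{L_q}$, they obtain the exponent $\min\{\alpha,1-1/q\}$ on positively curved bodies, with constants depending on $q$. On general convex bodies, the exponent they guarantee for that weight tends to $1/2$ as $q\to\infty$ when $d\ge3$.

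## 3. Engulfing domains and the main results

We say that $\Omega$ is *engulfing* if there is $K\ge1$ such that, for all $\xi,\xi'$ and $s>0$,
$$\Gamma(\xi,s)\cap\Gamma(\xi',s)\ne\varnothing\quad\Longrightarrow\quad\Gamma(\xi,s)\subset\Gamma(\xi',Ks).\tag{3.1}$$
Conditions of this type are familiar in harmonic analysis [3] and in the theory of the Monge–Ampère equation [4].

The Hilbert metric on $\Omega^\circ$ is
$$d_\Omega(x,y)=\tfrac12\big(F(x,y)+F(y,x)\big),\qquad F(x,y):=\log\max_\xi\frac{M_\xi(x)}{M_\xi(y)} .$$
It is *Gromov hyperbolic* if, for some $C$ and all $x,y,z,v\in\Omega^\circ$,
$$d_\Omega(x,y)+d_\Omega(z,v)\le\max\{d_\Omega(x,z)+d_\Omega(y,v),\ d_\Omega(x,v)+d_\Omega(y,z)\}+C.\tag{3.2}$$
The following is a variant of Benoist's characterization of hyperbolic convex sets [2]. A direct proof is given in the Appendix.

**Proposition 3.1.** *A convex body is engulfing if and only if its Hilbert metric is Gromov hyperbolic.*

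Our main result is the following.

**Theorem 3.2.** *Let $2\le d\le2k+1$ and $n\ge2$.*

*(i) If $\Omega$ is engulfing, then $c/n\le E_n(U_*)\le C/n$.*

*(ii) If $\Omega$ is not engulfing, then $E_n(U_*)\ge c\sqrt{\log n}\,/n$.*

*(iii) If $\Omega$ is a cube and $d\ge3$, then $E_n(U_*)\ge c(\log n)^{d-2}/n$.*

*Here $c>0$ depends only on $d$ and $k$.*

For $d=2k+1$ we have $\alpha=1$, so the properties in Lemma 2.1 hold exactly for the hyperbolic bodies. For $d<2k+1$ we have $\alpha>1$, so they never hold.

Above the critical dimension, more domains qualify. We say that $\Omega$ has a *small conic lift* if it is a linear image of an affine section of a finite product of closed convex cones, each of dimension at most four. This includes polytopes, balls, circular cylinders, and all second-order cone representable bodies.

**Theorem 3.3.** *(i) Let $d>2k+1$. If $\Omega$ is engulfing or has a small conic lift, then $E_n(U_*)\le Cn^{-\alpha}$ for $n\ge1$.*

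*(ii) For every convex body, every $k\ge1$, and every $\beta<\frac12+\frac1{2\lfloor d/2\rfloor}$, we have $E_n(U_*)\le Cn^{-\beta}$ for $n\ge1$.*

In particular, the approximation exponent of $U_*$ is one on every convex body of dimension two or three.

**Remark 3.4.** The unit ball is engulfing with $K=9$. Indeed, $\sqrt{2M_\xi(x)}$ is the Euclidean distance between $(x,\sqrt{1-|x|^2})$ and $(\xi,0)$. More generally, every convex body with real analytic boundary is hyperbolic [2].

No polytope is engulfing: apply (3.1), with $s\to0$, to a facet and one of its vertices. Smoothness and strict convexity do not suffice either. Suppose that the boundary is locally the graph $x_d=f(|x'|)$ with $f(u)=e^{-1/u^2}$. Applied to the normals at $x'=0$ and at a point with $|x'|=u$, condition (3.1) would give $uf'(u)-f(u)\le Cf(u)$. This is false as $u\to0$.

## 4. Lower bounds

We say that $\Omega$ *has $m$-corners* if, for every $\Lambda>1$, there are affine functions $M_1,\dots,M_m$ that are nonnegative on $\Omega$, and an affine map $\sigma:[1,\Lambda]^m\to\Omega^\circ$, such that
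$$M_i(\sigma(u))=u_i,\qquad i=1,\dots,m.$$
Every convex body has $1$-corners, along a segment joining a boundary point to an interior point. A cube has $d$-corners.

**Lemma 4.1.** *If $\Omega$ is not engulfing, then it has $2$-corners.*

**Proof.** For each $K$ there are $\xi,\xi'$, $s>0$ and $x,y\in\Omega$ such that
$$M_\xi(x),\ M_{\xi'}(x),\ M_\xi(y)\le s,\qquad b:=M_{\xi'}(y)>Ks .$$
Fix $o\in\Omega^\circ$ and put $z=x+(b/\operatorname{diam}\Omega)(o-x)\in\Omega^\circ$. Consider the image of the triangle $xyz$ under the map $b^{-1}(M_\xi,M_{\xi'})$. Along a sequence $K\to\infty$, its vertices converge to $(0,0)$, $(0,1)$ and $(p,q)$, where $p,q>0$.

The interior of this limiting triangle contains a rectangle $[a_1,\Lambda a_1]\times[a_2,\Lambda a_2]$: first take $a_2>0$ small, and then $a_1>0$ much smaller. For large $K$, the interior of the image triangle contains the same rectangle. Invert the map on the triangle $xyz$ and rescale the two coordinates. $\square$

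At a corner, normalized atoms imitate indicators of orthants. This exponential change of scale is a known device for halfspaces; see, for example, [17]. Given an integer $L$ and $\theta>m$, take $\Lambda=\theta^{2L}$. For $a,b\in\{1,\dots,L\}^m$, set
$$x_a:=\sigma\big((\theta^{2(L-a_i)})_{i=1}^m\big),\qquad \psi_b:=\Big(1-\sum_{i=1}^m\theta^{-2(L-b_i)-1}M_i\Big)_+^k .$$
We have $0\le\psi_b\le1$ on $\Omega$. The affine function defining $\psi_b$ is positive at $x_b$ and negative at $\sigma(\Lambda,\dots,\Lambda)$. Hence $\psi_b\in U_*$. At $x_a$, the $i$th term of the sum equals $\theta^{2(b_i-a_i)-1}$. Therefore
$$\psi_b(x_a)\longrightarrow\mathbf 1\{b_i\le a_i\text{ for all }i\},\qquad\theta\to\infty.\tag{4.1}$$

**Proof of the lower bound in Theorem 3.2(i).** Take $m=1$, $L=(k+1)(n+1)+1$, and
$$f=L^{-1}\big(\tfrac12\psi_1-\psi_2+\psi_3-\cdots\big)\in U_* .$$
By (4.1), the values $f(x_a)$ tend to $\pm1/(2L)$ with alternating signs. The points $x_a$ lie in order on a line. On this line, an element of $\Sigma_n$ is a piecewise polynomial of degree at most $k$ with at most $n+1$ pieces. It cannot alternate strictly at $L$ points, since one piece would contain $k+2$ consecutive ones. Thus $E_n(U_*)\ge1/(2L)$. $\square$

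For the remaining bounds, let $W_m$ be the class of functions
$$V(u)=\int_{[0,u_1]\times\dots\times[0,u_m]}v,\qquad u\in[0,1]^m,\quad\|v\|_{L_2([0,1]^m)}\le1 .$$
For small $\varepsilon$, its covering numbers in the uniform norm satisfy
$$\log N(W_m,\varepsilon)\ge c\,\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{\beta_m},\qquad\beta_2=\tfrac32,\quad\beta_m=m-1\ \ (m\ge3).\tag{4.2}$$
For $m=2$, this is Talagrand's theorem on the Brownian sheet [21], in the entropy form given by [13]. For $m\ge3$, it holds already in $L_2$ by a volume comparison, because the integration operator has singular values of order $j^{-1}(\log j)^{m-1}$.

**Proof of Theorem 3.2(ii) and (iii).** By Lemma 4.1, it suffices to show that $m$-corners with $m\ge2$ imply
$$E_n(U_*)\ge c(\log n)^{\beta_m-1}/n.\tag{4.3}$$
Suppose that $E_n(U_*)<\varepsilon$, with $\varepsilon$ small. Take $L=\lceil m\varepsilon^{-2}\rceil$, and take $\theta$ so large that the error in (4.1) is at most $\varepsilon$. Let $X$ be the set of the $L^m$ points $x_a$.

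Halfspaces cut out at most $L^C$ subsets of $X$. Once the active subsets of $n$ atoms are fixed, the restrictions of the resulting networks to $X$ lie in a linear space of dimension at most $n\binom{d+k}k$. The approximants to $U_*$ have norm at most $2$. Taking an $\varepsilon$-net in the ball of radius $2$ of each such space, we cover $U_*|_X$ by $\exp(Cn\log(1/\varepsilon))$ uniform balls of radius $2\varepsilon$.

Given $V\in W_m$, let $c_b$ be the integral of $v$ over the grid cube of side $1/L$ with upper vertex $b/L$. Then $\sum|c_b|\le1$. Hence $f_V:=\sum c_b\psi_b$ lies in $U_*$, and
$$|f_V(x_a)-V(a/L)|\le\varepsilon .$$
By the Cauchy–Schwarz inequality, $V$ varies by at most $(m/L)^{1/2}\le\varepsilon$ on each grid cube. So if $f_V$ and $f_{V'}$ lie in the same ball of our cover, then $\|V-V'\|_\infty\le8\varepsilon$. Now (4.2) gives
$$\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{\beta_m-1}\le Cn .$$
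This is false for $\varepsilon=c(\log n)^{\beta_m-1}/n$ when $c=c(d,k)$ is small enough. This proves (4.3). $\square$

## 5. Gaussian sums and $n$-term approximation

Let $I$ be a finite set and let $g=(g_i)_{i\in I}$ be a standard Gaussian vector. For a seminorm $Z=Z(g)$ and $r>0$, let $[Z]_r$ be the least $A$ such that
$$\mathbb P(Z\le\varepsilon)\ge\exp\big(-(A/\varepsilon)^r\big)\qquad\text{for all }\varepsilon>0 .$$
The Gaussian correlation inequality [18] states that $\mathbb P(g\in B\cap B')\ge\mathbb P(g\in B)\,\mathbb P(g\in B')$ for closed symmetric convex sets $B,B'$. For countable families of seminorms, it gives
$$\big[\sup_j Z_j\big]_r^r\le\sum_j[Z_j]_r^r,\qquad \Big[\sum_jZ_j\Big]_r^{r/(r+1)}\le\sum_j[Z_j]_r^{r/(r+1)}.\tag{5.1}$$
For the second inequality, divide $\varepsilon$ among the summands in proportion to $[Z_j]_r^{r/(r+1)}$.

Given normalized atoms $\psi_i=(\ell_i)_+^k$, where $\ell_i=1-M_{\xi_i}/h_i$, and numbers $c_i>0$, we write
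$$G(x):=\sum_{i\in I}g_ic_i\psi_i(x),\qquad\mu(J):=\sum_{i\in J}c_i^2\quad(J\subset I).$$

**Lemma 5.1.** *Suppose that $[\sup_\Omega|G|]_r\le A$ for all such sums with $\mu(I)=1$. Then $E_n(U_*)\le C(A,r)\,n^{-1/2-1/r}$ for $n\ge1$.*

This combines Gaussian partial coloring [9] with the iteration used in [16, 19]. The proof is in the Appendix.

A *Gaussian polynomial* is a sum $\zeta(x)=\sum g_ip_i(x)$, where the $p_i$ are polynomials of degree at most $k$. We need a standard chaining estimate.

**Lemma 5.2.** *For $j\ge0$, let $Z_j$ be the maximum of at most $B2^j$ quantities $\sup_T|\zeta|$, where each $\zeta$ is a Gaussian polynomial with variance at most $B2^{-2j/r}$ on its own set $T$. Then $[\sum_jZ_j]_r\le C(B,r,d,k)$.*

**Proof.** The values of a Gaussian polynomial span a space of Gaussian variables of bounded dimension. Expanding in an orthonormal basis, we bound $\sup_T|\zeta|$ by $C2^{-j/r}$ times a maximum of boundedly many absolute values of standard Gaussians. A standard Gaussian $g_0$ has $[|g_0|]_q<\infty$ for every $q>0$. So (5.1) gives $[Z_j]_q\le C_q2^{j/q-j/r}$.

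Use $q=r/2$ for $j<J$ and $q=2r$ for $j\ge J$. By (5.1) and the correlation inequality,
$$-\log\mathbb P\Big(\sum_jZ_j\le2\varepsilon\Big)\le C2^{J/2}\varepsilon^{-r/2}+C2^{-J}\varepsilon^{-2r},$$
where the first term is absent if $J=0$. Take $2^J\asymp\varepsilon^{-r}$ when $\varepsilon\le1$, and $J=0$ otherwise. $\square$

The next lemma is a Gaussian form of the unweighted theorem, and its proof follows the ideas of [16, 19].

**Lemma 5.3.** *Let $r\ge2d/(2k+1)$, $T\subset\Omega$ and $J\subset I$. If $|\ell_i|\le B$ on $T$ for all $i\in J$, then*
$$\Big[\sup_T\Big|\sum_{i\in J}g_ic_i(\ell_i)_+^k\Big|\Big]_r\le C(r,d,k)\,B^k\mu(J)^{1/2}.$$

**Proof.** We prove this for arbitrary affine functions $\ell_i$. By scaling and monotone convergence, we may assume that $B=\mu(J)=1$ and that $T$ is finite. By John's theorem, the affine hull of $T$ has a Euclidean norm in which $\operatorname{conv}T$ contains a unit ball and has diameter at most $2d$. Each $\ell_i$ is then $1$-Lipschitz. Put
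$$S(x):=\{i\in J:\ell_i(x)>0\},\qquad\varrho(x,y):=|x-y|+\mu\big(S(x)\triangle S(y)\big).$$

Haussler's packing theorem [11] has the following consequence (see [19, §2]). Given a probability measure on halfspaces of $\mathbb R^d$, a set of points that are pairwise separated with probability at least $\delta$ has at most $C\delta^{-d}$ elements. Apply this to the average of $\mu$ and a uniform measure on coordinate halfspaces. It follows that a maximal $2^{-j/d}$-separated subset $N_j$ of $(T,\varrho)$ has at most $C2^j$ points. Let $\pi_j$ be a nearest point map onto $N_j$.

Put $A_z:=\sum_{i\in S(z)}g_ic_i\ell_i^k$. Given $x\in T$, set $x_m=x$ for some $m$ with $N_m=T$, and then $x_{j-1}=\pi_{j-1}x_j$. We have $|x-x_j|\le C2^{-j/d}$, and the sum to be estimated equals
$$A_{x_0}(x)+\sum_{j=1}^m(A_{x_j}-A_{x_{j-1}})(x).$$
The $j$th difference is determined by $x_j\in N_j$. It involves indices of total $\mu$-mass at most $C2^{-j/d}$. Each corresponding $\ell_i$ vanishes between $x_j$ and $x_{j-1}$, so $|\ell_i(x)|\le C2^{-j/d}$. The variance is therefore at most $C2^{-j(2k+1)/d}\le C2^{-2j/r}$, and Lemma 5.2 applies. $\square$

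The last lemma of this section sums over arbitrarily many scales without a logarithmic loss. For related estimates on scalar summation operators on trees, see [15].

**Lemma 5.4.** *Let the sets $T_v$ be indexed by a finite forest. Suppose that they decrease from ancestors to descendants and are disjoint for incomparable vertices. Let $\zeta_v$ be Gaussian polynomials, independent along each chain, with variance at most $e_v$ on $T_v$. Then*
$$\Big[\sup_x\Big|\sum_v\mathbf 1_{T_v}(x)\zeta_v(x)\Big|\Big]_2\le C(d,k)\Big(\sum_ve_v\Big)^{1/2}.$$

**Proof.** Assume that $\sum e_v=1$. Add a common root, and give the edge above $v$ the length $e_v$. Let $P_v$ be the sum of the $\zeta_u$ along the path from the root to $v$, with $P_{\rm root}=0$. We must bound $\max_v\sup_{T_v}|P_v|$. If $u$ is an ancestor of $v$, then the variance of $P_v-P_u$ on $T_v$ is at most the distance from $u$ to $v$.

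For each $j$ there is a set $N_j$ of at most $2^j+1$ vertices such that every vertex $v$ has an ancestor $\pi_jv\in N_j$, possibly itself, within distance $2^{-j}$. To construct it, take a remaining vertex farthest from the root and select its highest ancestor $u$ within distance $2^{-j}$. Delete the subtree at $u$ and the edge above $u$, and repeat. All vertices deleted in this step are within $2^{-j}$ of $u$. Unless $u$ is the root, the deleted length exceeds $2^{-j}$, which gives the count. Note that $N_0$ consists of the root.

For large $m$, the vertex $v_m=\pi_mv$ is at distance zero from $v$. Put $v_{j-1}=\pi_{j-1}v_j$. Then $P_v=\sum_{j=1}^m(P_{v_j}-P_{v_{j-1}})$ on $T_v$. The $j$th term is determined by $v_j\in N_j$ and has variance at most $2^{1-j}$ on $T_{v_j}$. Apply Lemma 5.2 with $r=2$. $\square$

## 6. Approximation on engulfing domains

In this section $\Omega$ satisfies (3.1). We scale it to have diameter one and denote its inradius by $r_0$.

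### 6.1 The geometry of caps

If $z\in\Omega$ and $M_\xi(z)=0$, then convexity gives
$$z+\tau\big(\Gamma(\xi,s)-z\big)\subset\Gamma(\xi,\tau s),\qquad0<\tau\le1.\tag{6.1}$$
In particular, a cap of height $s\le1$ contains a ball of radius $r_0s$. Engulfing forces caps to shrink in every direction as their height decreases.

**Lemma 6.1.** *There is $\lambda\ge\max\{K,2\}$ such that, for every affine $f$, every $\xi$ and $0<s\le1$,*
$$\operatorname{osc}\big(f,\Gamma(\xi,s/\lambda)\big)\le\tfrac12\operatorname{osc}\big(f,\Gamma(\xi,s)\big).$$

**Proof.** Let $\omega(t)$ and $m(t)$ be the oscillation and the maximum of $f$ on $\Gamma(\xi,t)$. The function $m$ is concave and nondecreasing. Put $\tau=r_0/(3K)\le1/2$ and
$$\delta:=m(s)-m(\tau s)\le\omega(s)-\omega(\tau s).$$
Concavity gives $m(t)\le m(s)+2\delta t/s$ for all $t\ge0$. Hence the affine function
$$p:=m(s)-f+2\delta M_\xi/s$$
is nonnegative on $\Omega$. Write $p=\kappa M_{\xi'}+\kappa'$ with $\kappa,\kappa'\ge0$.

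On $\Gamma(\xi,s)$ we have $0\le p\le3\omega(s)$, so $2r_0s\kappa\le3\omega(s)$. At a maximizer of $f$ on $\Gamma(\xi,\tau s)$ we have $p\le2\delta$. By (3.1), it follows that $\kappa M_{\xi'}\le K\max\{\kappa\tau s,2\delta\}$ throughout $\Gamma(\xi,\tau s)$. Therefore
$$\omega(\tau s)\le K\kappa\tau s+2K\delta+2\tau\delta\le\tfrac12\omega(s)+3K\big(\omega(s)-\omega(\tau s)\big).$$
Thus $\omega(\tau s)\le\frac{3K+1/2}{3K+1}\,\omega(s)$. Iterate this a fixed number of times. $\square$

We next build nested partitions, in the manner of dyadic cubes on a space of homogeneous type [5]. Let
$$\rho(x,y):=\min_\xi\max\{M_\xi(x),M_\xi(y)\}$$
be the least height of a cap containing $x$ and $y$. Then $\rho(x,x)=\operatorname{dist}(x,\partial\Omega)$, and (3.1) gives
$$M_\xi(y)\le K\max\{M_\xi(x),\rho(x,y)\},\qquad\rho(x,z)\le K\max\{\rho(x,y),\rho(y,z)\}.\tag{6.2}$$
Put
$$s_j:=\lambda^{-j},\qquad\Omega_j:=\{x\in\Omega^\circ:\rho(x,x)\le s_j\},\qquad\eta:=\frac{\log2}{\log\lambda}\in(0,1].$$

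**Lemma 6.2.** *Each $\Omega_j$, $j\ge0$, has a finite partition into sets, called boxes of generation $j$, with the following properties.*

*(i) Each box of generation $j+1$ lies in a box of generation $j$.*

*(ii) A cap $\Gamma(\xi,s_j)$ meets at most $C$ boxes of generation $j$, and these lie in $\Gamma(\xi,K^4s_j)$.*

*(iii) Each box $Q$ of generation $j$ has an associated Euclidean norm $|\cdot|_Q$ with this property. If $A\ge1$, $0<\tau\le A$, and $\Gamma(\xi,\tau s_j)$ meets $Q$, then in this norm $M_\xi/s_j$ is $C_A$-Lipschitz and $\Gamma(\xi,\tau s_j)$ has diameter at most $C_A\tau^\eta$.*

**Proof.** Let $N_j\subset\Omega_j$ be maximal subject to $\rho(z,z')>Ks_j$ for distinct points. For each $z\in N_j$, choose a cap $\Gamma_z$ of height $s_j$ containing $z$. These caps are disjoint by (3.1), so $N_j$ is finite. Choose $\pi_j:\Omega_j\to N_j$ with $\rho(x,\pi_jx)\le Ks_j$.

For $x\in\Omega_m\setminus\Omega_{m+1}$, put $z_m(x)=\pi_mx$, and put $z_j(x)=\pi_jz_{j+1}(x)$ for $j<m$. The boxes of generation $j$ are the nonempty level sets of $z_j$. This gives (i).

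Since $\lambda\ge K$, induction using (6.2) gives $\rho(x,z_j(x))\le K^2s_j$. So any two points of a box of generation $j$ have $\rho\le K^3s_j$, and the inclusion in (ii) follows from (6.2). If the box $\{z_j=z\}$ meets $\Gamma(\xi,s_j)$, then $M_\xi(z)\le K^3s_j$. By (3.1) and (6.1), $\Gamma_z$ lies in $\Gamma(\xi,K^4s_j)$ and has comparable volume. Disjointness of the $\Gamma_z$ bounds the number of such boxes.

For (iii), choose a cap $\Gamma(\xi_Q,s_j)$ meeting $Q$. Choose $|\cdot|_Q$ so that this cap contains a unit ball and has diameter at most $2d$. By (ii) and (3.1),
$$\Gamma(\xi_Q,s_j)\subset\Gamma(\xi,C_As_j),\qquad\Gamma(\xi,As_j)\subset\Gamma(\xi_Q,C_As_j).$$
The first inclusion gives the Lipschitz bound. The second, together with (6.1), bounds the diameter of $\Gamma(\xi,As_j)$. The factor $\tau^\eta$ follows by applying Lemma 6.1 to all linear functions. $\square$

### 6.2 Proof of the upper bound in Theorem 3.2(i)

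By Lemma 5.1, we must show that $[\sup_{\Omega^\circ}|G|]_2\le C$ when $\mu(I)=1$.

Say that $i$ has *level* $j$ if $s_{j+1}<h_i\le s_j$. For a box $Q$ of generation $j$, let $I_Q$ consist of the indices of level $j$ for which $\psi_i$ is not identically zero on $Q$. Put $G_Q:=\sum_{i\in I_Q}g_ic_i\psi_i$. By Lemma 6.2(ii),
$$G=\sum_Q\mathbf 1_QG_Q\quad\text{on }\Omega^\circ,\qquad\sum_Q\mu(I_Q)\le C.\tag{6.3}$$
Only finitely many boxes contribute, and we discard the others from the sums below. For $i\in I_Q$, the function $\ell_i$ is $C$-Lipschitz in $|\cdot|_Q$.

**Step 1: clusters.** Fix $Q$ of generation $j$ and an integer $l\ge0$. In this step, lengths and volumes refer to $|\cdot|_Q$. By Lemma 6.2, the boxes of generation $j+l$ inside $Q$ have diameter at most $C2^{-l}$. Choose a point in each, and group the boxes according to the cube containing that point in a grid of mesh $2^{-l}$. We call the resulting unions *clusters of order $l$*. They partition $Q\cap\Omega_{j+l}$ and have diameter at most $C2^{-l}$. The only cluster of order zero is $Q$.

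For a cluster $R$, let $J_R$ be the set of $i\in I_Q$ for which $\ell_i$ is positive somewhere, but not everywhere, on $R$. For these indices, $|\ell_i|\le C2^{-l}$ on $R$. We claim that, for each $i\in I_Q$,
$$\#\{R\text{ of order }l:\ i\in J_R\}\le C2^{l(d-1-\eta)}.\tag{6.4}$$

Let $H=\{\ell_i=0\}$, and let $S$ be the intersection of $H\cap\Omega$ with a ball of radius $C$ containing $Q$. Suppose that $i\in J_R$ and take $x\in R$. There is a point $p\in S$ within $C2^{-l}$ of $x$. Choose $\xi$ with $M_\xi(x)\le s_{j+l}$. The Lipschitz bound in Lemma 6.2(iii) gives $M_\xi(p)\le C2^{-l}s_j$.

Since $M_\xi\ge0$ on $\Omega$, every segment in $\Omega$ with midpoint $p$ lies in $\Gamma(\xi,2C2^{-l}s_j)$. By Lemma 6.2(iii), its length is at most $C2^{-\eta l}$. Hence $p$ is within $C2^{-\eta l}$ of the boundary of $S$ in $H$.

The set $S$ is convex and has bounded diameter, so this neighborhood of its boundary has $(d-1)$-dimensional measure at most $C2^{-\eta l}$. The grid cubes of the clusters counted in (6.4) lie within $C2^{-l}$ of that neighborhood. Their total volume is thus at most $C2^{-l-\eta l}$, which proves (6.4).

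Put $e_R:=2^{-2kl}\mu(J_R)$. Since $d\le2k+1$, (6.3) and (6.4) give
$$\sum_Q\ \sum_{R\text{ of order }l}e_R\le C2^{-\eta l}.\tag{6.5}$$

**Step 2: a decomposition of $G$.** For a cluster $R$ of $Q$, define the Gaussian polynomial
$$A_R:=\sum_{i\in I_Q,\ \ell_i>0\text{ on }R}g_ic_i\ell_i^k .$$
Let $x\in\Omega_m\setminus\Omega_{m+1}$ lie in the box $Q$ of generation $j\le m$. Let $R_l$ be the cluster of $Q$ of order $l$ that contains $x$. Then
$$G_Q(x)=A_Q(x)+\sum_{l=0}^{m-j-1}(A_{R_{l+1}}-A_{R_l})(x)+(G_Q-A_{R_{m-j}})(x).$$
Sum this over the boxes containing $x$. Each value of $m-j$ occurs at most once, so
$$\sup_{\Omega^\circ}|G|\le\sup\Big|\sum_Q\mathbf 1_QA_Q\Big|+\sum_{l\ge0}\sup|H_l|+\sum_{l\ge0}Y_l,\tag{6.6}$$
where
$$H_l:=\sum_Q\sum_{R,R'}\mathbf 1_{R\cap R'}(A_{R'}-A_R),\qquad Y_l:=\max_{Q,R}\ \sup_R|G_Q-A_R| .$$
Here $R$ and $R'$ run over the clusters of $Q$ of orders $l$ and $l+1$, respectively.

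**Step 3: the three estimates.** Boxes of different generations use disjoint sets of indices, and $A_Q$ has variance at most $\mu(I_Q)$ on $Q$. By Lemma 5.4 and (6.3), the first term in (6.6) satisfies $[\,\cdot\,]_2\le C$.

On $R$ we have $G_Q-A_R=\sum_{i\in J_R}g_ic_i\psi_i$. Lemma 5.3 applies with $r=2$, because $d\le2k+1$. Together with (5.1) and (6.5), it gives
$$[Y_l]_2\le C2^{-\eta l/2}.$$

It remains to treat $H_l$. Call each nonempty set $R\cap R'$ in its definition a *piece*. The difference $A_{R'}-A_R$ involves only indices in $J_R\cup J_{R'}$. Its variance on the piece is therefore at most $C(e_R+e_{R'})$. Each cluster meets boundedly many clusters of the same box and adjacent order. By (6.5), these variance bounds sum to at most $C2^{-\eta l}$.

Split $H_l$ into $l+1$ sums according to the generation of $Q$ modulo $l+1$. Pieces arising from generation $j$ are disjoint, and each is a union of boxes of generation $j+l+1$. Any piece arising from a later generation in the same residue class lies inside one box of generation $j+l+1$. So the pieces in each class form a forest as in Lemma 5.4, and the corresponding polynomials are independent along chains. That lemma and (5.1) give
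$$[\sup|H_l|]_2\le C(l+1)^{3/2}2^{-\eta l/2}.$$
The bounds for $Y_l$ and $H_l$ decay geometrically. Applying (5.1) to (6.6) completes the proof. $\square$

## 7. Approximation above the critical dimension

For $r>2$, the boundedness hypothesis of Lemma 5.3 can often be removed by a decomposition into product sets. Let $X$ be a finite set and let $F_i$, $i\in I$, be functions on $X$. Put
$$Z(T,J):=\max_{x\in T}\Big|\sum_{i\in J}g_ic_iF_i(x)\Big|,\qquad T\subset X,\ J\subset I .$$

**Lemma 7.1.** *Let $N_1,\dots,N_m$ be nonnegative $X\times I$ matrices of rank at most $s$. Suppose that $F_i(x)=0$ unless $N_l(x,i)\le1$ for all $l$. Let $r>2D$, where $D:=\max\{1,\lfloor(s-1)/2\rfloor\}$. If*
$$[Z(T,J)]_r\le A\mu(J)^{1/2}\quad\text{whenever all }N_l\le s\text{ on }T\times J,$$
*then $[Z(X,I)]_r\le C(m,s,r)\,A\mu(I)^{1/2}$.*

**Proof.** For each $s$, induction on $m$ reduces the statement to a single matrix $N$. Assume that $\mu(I)=1$.

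*Rank one.* We use the Christ–Kiselev decomposition [6]. Write $N(x,i)=a(x)b(i)$ with $a,b\ge0$, and order $I$ by increasing $b$. Split $I$ into a left block, a weighted median, and a right block, so that each block has at most half of the mass. Call the left block together with the median a *head*. Repeat within both blocks.

Step $j\ge0$ produces at most $2^j$ heads, each of mass at most $2^{-j}$. Each initial segment $\{i:N(x,i)\le1\}$ is a disjoint union of heads, at most one from each step. If $T_J$ is the set of points that use the head $J$, then $N\le1$ on $T_J\times J$. By (5.1), the maximum of $Z(T_J,J)$ over step $j$ satisfies $[\,\cdot\,]_r\le A2^{j/r-j/2}$. Since $r>2$, we can sum these bounds by (5.1).

*General rank.* We use Clarkson's sampling construction [7]. We may assume that $N\ne0$. Let $V$ be the set of vectors in the row space of $N$ whose coordinates sum to one. This is an affine space of dimension at most $s-1$. Each row is a nonnegative multiple of a point $p(x)$ in the polytope $P:=\{p\in V:p\ge0\}$.

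Fix $b\ge2$ and $J\subset I$. The sets $J_p:=\{i\in J:p_i<0\}$, $p\in V$, form a system of VC dimension less than $s$. By the $\varepsilon$-net theorem [12], there is a set $J'\subset J$ with at most $Cb\log b$ elements that meets every $J_p$ of mass greater than $\mu(J)/(sb)$.

Intersect a simplex in $V$ containing $P$ with the halfspaces $p_i\ge0$, $i\in J'$. A polytope of dimension $e$ with $q$ facets has a triangulation with $O(q^{\lfloor e/2\rfloor})$ simplices, by the upper bound theorem (see [7]). We thus cover $P$ by at most $L:=C(b\log b)^D$ simplices $\Delta$. For each of them, the union $J_\Delta$ of the sets $J_p$ over its vertices has mass at most $\mu(J)/b$.

Consider the product set $\{x:p(x)\in\Delta\}\times(J\setminus J_\Delta)$. On it, barycentric coordinates express $N$ as a sum of at most $s$ nonnegative matrices of rank at most one. All these terms are at most $1$ wherever $F_i(x)\neq0$, and $N\le s$ wherever they are all at most $1$. The rank one case therefore gives $[Z]_r\le CA\mu(J)^{1/2}$ for this product set.

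Start with $J=I$ and repeat the construction on each nonempty $J_\Delta$. Step $j$ produces at most $L^{j+1}$ product sets, with index sets of mass at most $b^{-j}$. For each $x$, following simplices that contain $p(x)$ partitions $I$ into such index sets, at most one per step. The maximum over step $j$ satisfies $[\,\cdot\,]_r\le CAL^{(j+1)/r}b^{-j/2}$. Since $r>2D$, we can fix $b$ so that $L^{1/r}b^{-1/2}\le1/2$. Summing by (5.1) finishes the proof. $\square$

**Proof of Theorem 3.3.** By Lemma 5.1 and monotone convergence, it suffices to bound $[\max_X|G|]_r$ uniformly over finite sets $X\subset\Omega^\circ$.

For (ii), take $F_i=\psi_i$ and $N(x,i)=1-\ell_i(x)$. This matrix is nonnegative and has rank at most $d+1$. Where $N\le d+1$, we have $|\ell_i|\le d$. Since $2\lfloor d/2\rfloor\ge2d/(2k+1)$, Lemmas 5.3 and 7.1 apply for every $r>2\lfloor d/2\rfloor$.

For (i), take $r=2d/(2k+1)>2$. Suppose first that $\Omega$ has a small conic lift. We factor $1-\ell_i$ through the lift, as in [10]. Replace the product cone by its smallest face containing the affine section. This face is again a product of cones of dimension at most four, and the section meets its relative interior. Choose a preimage $(z_l(x))_l$ of each $x\in X$. Strong conic duality gives
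$$1-\ell_i(x)=\kappa_i+\sum_l\langle z_l(x),y_{l,i}\rangle,$$
where $\kappa_i\ge0$ and $y_{l,i}$ belongs to the dual of the $l$th cone. Each term is a nonnegative matrix of rank at most four. Where all terms are at most four, $|\ell_i|$ is bounded. So Lemmas 5.3 and 7.1 apply, with $s=4$ and $D=1$.

Finally, suppose that $\Omega$ is engulfing. The boxes of Lemma 6.2 are nested, so we can number the points by a map $u:X\to\{1,\dots,|X|\}$ under which every box corresponds to an interval. On $X$, each $\psi_i$ is a sum of at most $C$ functions $\psi_i\mathbf 1_Q$, with $|\ell_i|\le C$ on $Q$. By (5.1), it suffices to treat one such function $F_i$ for each $i$. If its box corresponds to $[a_i,b_i]$, apply Lemma 7.1 with $s=1$ to the matrices $a_i/u(x)$ and $u(x)/b_i$. Its hypothesis again follows from Lemma 5.3. $\square$

## 8. Concluding remarks

For ReLU networks on the two domains considered in [8], the question of a smallest weight in the uniform norm is now decided in every dimension. On the ball, a smallest rate preserving weight exists exactly when $d\ge3$, and it is $1-t$. On the cube, it exists exactly when $d\ge4$, and it is $\|\xi\|_1-t$. The upper bounds are obtained by deleting and reweighting neurons of a given network. The lower bounds allow arbitrary neurons and coefficients.

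### 8.1 Open problems

1. For bodies that are not engulfing, we have not found the exact order of $E_n(U_*)$ when $d\le2k+1$. For the three-dimensional cube, our bounds are $c\log n/n$ and $C_\varepsilon n^{-1+\varepsilon}$.
2. For $d>2k+1$, Theorem 3.3 gives only sufficient conditions on the domain. A geometric characterization in this range remains to be found.

## 9. Appendix

**Proof of Proposition 3.1.** Suppose that $\Omega$ is engulfing. Then
$$\frac{\rho(x,y)}{\rho(y,y)}\le e^{F(x,y)}\le K\frac{\rho(x,y)}{\rho(y,y)} .$$
The upper bound follows from (6.2). For the lower bound, choose $\xi$ minimizing $M_\xi(y)$ and use $F\ge0$. Hence
$$d_\Omega(x,y)=\log\frac{\rho(x,y)}{\sqrt{\rho(x,x)\rho(y,y)}}+O(1).$$
We conclude as in [1]. By symmetry, suppose that $\rho(x,z)$ is the least of $\rho(x,z),\rho(x,v),\rho(y,z),\rho(y,v)$. Then (6.2) gives $\rho(x,y)\rho(z,v)\le K^2\rho(y,z)\rho(x,v)$, which implies (3.2).

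Suppose now that $\Omega$ is not engulfing, and take the map $\sigma$ provided by Lemma 4.1. The maximum defining $F$ is unchanged if it is taken over all nonzero affine functions that are nonnegative on $\Omega$. Composed with $\sigma$, each such function is a nonnegative combination of the functions $u_i-1$ and $\Lambda-u_i$. So, for $u,u'\in[2,\Lambda/2]^2$,
$$0\le F\big(\sigma(u),\sigma(u')\big)-\log\max\{1,u_1/u_1',u_2/u_2'\}\le\log2 .$$
Take $\Lambda=4e^t$, and let $x,y,z,v$ be the images of $(2e^t,2)$, $(2,2e^t)$, $(2,2)$, $(2e^t,2e^t)$. Up to bounded errors, $d_\Omega(x,y)=t$ and the other five distances equal $t/2$. Thus (3.2) fails as $t\to\infty$. $\square$

**Proof of Lemma 5.1.** Put $\beta=1/2+1/r$. Consider $f=\sum_{i=1}^Na_i\psi_i$ with $a_i>0$ and $\sum a_i=\Lambda$. Let $I$ index the $m=\lceil N/2\rceil$ smallest coefficients. Each is at most $2\Lambda/N$, so $\sum_Ia_i^2\le2\Lambda^2/N$. By the hypothesis and (5.1), for a large constant $C_1$ the symmetric convex set
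$$B:=\Big\{y\in\mathbb R^I:\ \Big\|\sum y_ia_i\psi_i\Big\|_{C(\Omega)}\le C_1\Lambda N^{-\beta},\quad \Big|\sum y_ia_i\Big|\le C_1\Lambda N^{-\beta}\Big\}$$
has Gaussian measure at least $e^{-m/10}$.

By the symmetry of $B$, each translate $\epsilon+B$ with $\epsilon\in\{\pm1\}^I$ has measure at least $e^{-m/2-m/10}$. Hence some point lies in at least $2^me^{-0.6m}\ge e^{0.09m}$ translates. A Hamming ball of radius $m/100$ has at most $(100e)^{m/100}<e^{0.09m}$ elements. So two intersecting translates have sign vectors $\epsilon,\epsilon'$ that differ in more than $m/100$ places.

The vector $\chi=(\epsilon-\epsilon')/2$ lies in $B\cap\{-1,0,1\}^I$. After changing its sign if necessary, more than $N/400$ of its entries equal $-1$. Replace $a_i$ by $(1+\chi_i)a_i$ for $i\in I$. This removes more than $N/400$ terms, and it changes both $f$ and $\Lambda$ by at most $C_1\Lambda N^{-\beta}$.

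Repeat until at most $n$ terms remain. The successive values of $N$ decrease geometrically, so the coefficient sums stay below $C\Lambda$ and the total error is at most $C\Lambda n^{-\beta}$. To finish, treat the positive and negative coefficients of a finite sum separately and pass to the closure. $\square$

## References

1. Z. Balogh and M. Bonk, Gromov hyperbolicity and the Kobayashi metric on strictly pseudoconvex domains, *Comment. Math. Helv.* 75 (2000).
2. Y. Benoist, Convexes hyperboliques et fonctions quasisymétriques, *Publ. Math. IHÉS* 97 (2003).
3. J. Bruna, A. Nagel and S. Wainger, Convex hypersurfaces and Fourier transforms, *Ann. of Math.* 127 (1988).
4. L. Caffarelli and C. Gutiérrez, Real analysis related to the Monge–Ampère equation, *Trans. Amer. Math. Soc.* 348 (1996).
5. M. Christ, A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral, *Colloq. Math.* 60/61 (1990).
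6. M. Christ and A. Kiselev, Maximal functions associated to filtrations, *J. Funct. Anal.* 179 (2001).
7. K. Clarkson, A randomized algorithm for closest-point queries, *SIAM J. Comput.* 17 (1988).
8. R. DeVore, R. Nowak, R. Parhi and J. Siegel, Weighted variation spaces and approximation by shallow ReLU networks, *Appl. Comput. Harmon. Anal.* 74 (2025), 101713.
9. A. Giannopoulos, On some vector balancing problems, *Studia Math.* 122 (1997).
10. J. Gouveia, P. Parrilo and R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013).
11. D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995).
12. D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).
13. J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* 116 (1993).
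14. W. Li, L. Shi and H. Zhou, Minimum-norm interpolation in weighted variation spaces: direct and inverse problems, arXiv:2611.01105.
15. M. Lifshits and W. Linde, Compactness properties of weighted summation operators on trees, *Studia Math.* 202 (2011).
16. J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Math.* 177 (1996).
17. J. Pach and G. Tardos, Tight lower bounds for the size of epsilon-nets, *J. Amer. Math. Soc.* 26 (2013).
18. T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.* 48 (2014).
19. J. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, *Constr. Approx.* (2025); arXiv:2307.15285.
20. J. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024).
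21. M. Talagrand, The small ball problem for the Brownian sheet, *Ann. Probab.* 22 (1994).
22. J.-Q. Yang and L. Shi, Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints, arXiv:2610.36854.
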